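# Linearly sized semidefinite programming relaxations for satisfiability with any fixed rank guarantee

Claude

*Autonomous unpublished manuscript*

**Abstract.** Anjos gave two semidefinite programming (SDP) relaxations of linear size for 3-SAT that prove satisfiability from any feasible matrix of rank at most 2 and at most 3, respectively. We obtain linear size for every fixed rank $r$ and for clauses of any length. Our guarantee is also stronger: every feasible matrix of rank at most $r$ is a convex combination of rank-one matrices that represent satisfying assignments. For a formula of length $\ell$ on $n$ variables and integers $2\le r\le q$, the relaxation has dimension $O(\ell q^6)$ and $O(r^2+nr/\log q)$ linear equations with algebraic coefficients. A rational version has $O(r^2+nr)$ equations. Conversely, if the formula has at least $2^{n/2}$ satisfying assignments and $2\le r\le 2^{n/4}$, then every equality-constrained relaxation of dimension $N$ with the stronger guarantee has $\Omega(r^2+nr/\log(2+N/n))$ equations. For such formulas of length $O(n)$, the two bounds agree up to a constant factor once $N$ exceeds a constant multiple of $nr^6$.

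**Key words:** Satisfiability problem, Semidefinite programming, Rank conditions, Size of relaxations

## 1. Introduction

The satisfiability (SAT) problem is to decide whether a propositional formula in conjunctive normal form (CNF) is true under some assignment to its variables. An SDP relaxation represents satisfying assignments by positive semidefinite matrices of rank one, and then discards the rank condition. Infeasibility of the relaxation refutes the formula. A feasible matrix proves nothing in general, but it may prove satisfiability if its rank is small. If rank at most $r$ always suffices, the relaxation has a *rank-$r$ guarantee*.

The Gap relaxation of de Klerk, van Maaren and Warners [9] has a rank-1 guarantee. Anjos constructed relaxations of linear size for 3-SAT with a rank-2 guarantee [1] and a rank-3 guarantee [2]. Sinjorgo and Sotirov [16] later introduced a family of relaxations, one member of which has a rank-2 guarantee. We know of no published guarantee above 3 at linear size.

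Higher ranks have been reached with larger matrices. For max-cut, Laurent [13] extended a rank-2 theorem of Anjos and Wolkowicz [3] by showing that a matrix of rank at most $t$ at level $t$ of the Lasserre hierarchy is a convex combination of cuts. Rank conditions for general moment matrices are studied by Lasserre [12] and by Blekherman, Sinn and Velasco [7]. Over finite fields of characteristic two, Guruswami, Ren and Tang [11] reduce 3-SAT to distinguishing rank 1 from rank greater than $r$ in a space of matrices of dimension $n^{O(\log r)}$.

We show that every fixed rank can be reached at linear size. Our relaxations are moreover *$r$-exact*: each feasible matrix of rank at most $r$ decomposes into satisfying assignments, as in the max-cut results. The number of constraints does not depend on the number of clauses, and it decreases as the dimension $N$ is allowed to grow. We determine this tradeoff for formulas of length $O(n)$ with at least $2^{n/2}$ satisfying assignments. If $2\le r\le2^{n/4}$ and $N\ge Cnr^6$ for a suitable constant $C$, then the least number of equations in an $r$-exact relaxation is
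$$\Theta\Big(r^2+\frac{nr}{\log(N/n)}\Big).$$
The lower bound needs no complexity assumption. It applies to $r$-exactness, and we do not prove it for the weaker rank-$r$ guarantee.

Several ingredients of the construction are known. Plaisted [15] encoded truth assignments by roots of unity whose order is a product of small primes. Fawzi, Saunderson and Parrilo [10] used sparse sets of powers of a root of unity to obtain small semidefinite lifts. Passing from a linear dependence in a moment matrix to its multiples is the idea behind the flat extension theorems of Curto and Fialkow [8]. Our saving comes from enforcing this passage through sums of constraints, so that $O(r^2)$ equations serve any number of multiplications by $r$ different factors.

Section 2 gives the definitions and recalls the earlier relaxations. The new relaxation is built in Section 3 and analysed in Section 4. Section 5 gives rational versions and compares sizes, Section 6 proves the lower bound, and Section 7 lists open questions.

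## 2. Formulation and earlier rank guarantees

Let $\Phi$ be a CNF formula with variables $x_1,\dots,x_n$ and $m$ nonempty clauses. Its *length* $\ell$ is $n$ plus the number of occurrences of literals, so $\ell\le n+3m$ for 3-SAT. We write $1$ for TRUE and $-1$ for FALSE. Logarithms are to base 2, and $\mathcal S^N$ is the space of real symmetric $N\times N$ matrices.

In Anjos's relaxation $R_3$, the rows of the matrix variable correspond to the products $x_I=\prod_{i\in I}x_i$, where $I$ is a set of variables from a single clause. His relaxation $R_2$ keeps the rows for which $I$ is empty or has odd size. Both are defined by $O(n+m)$ linear equations.

**Theorem 1** ([1, Theorems 2 and 3], [2]). *Let $\Phi$ be an instance of 3-SAT and let $k\in\{2,3\}$. If $R_k$ is infeasible, then $\Phi$ is unsatisfiable. If $R_k$ has a feasible matrix of rank at most $k$, then $\Phi$ is satisfiable.*

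We work with the following general notion.

**Definition.** A *relaxation* of $\Phi$ of dimension $N$ with $M$ constraints consists of a system
$$\mathcal A(Y)=\eta,\qquad Y\succeq0,$$
where $\mathcal A:\mathcal S^N\to\mathbb R^M$ is linear, and a finite set of vectors $\varphi\in\mathbb R^N$ called *lifts*. The matrices $\varphi\varphi^T$ must be feasible and distinct. Each lift is labelled by a satisfying assignment, and each satisfying assignment labels at least one lift. The relaxation is *$r$-exact* if every feasible matrix of rank at most $r$ is a convex combination of the matrices $\varphi\varphi^T$.

An unsatisfiable formula has no lifts, so $r$-exactness implies the rank-$r$ guarantee.

## 3. Construction of the SDP relaxation

Fix integers $2\le r\le q$ and $1\le\kappa\le\log q$. Except in Section 5, we take $\kappa=\lfloor\log q\rfloor$.

### 3.1. Encoding the assignments

Let $p_1<\dots<p_r$ be the $r$ smallest odd primes that are at least $q$. Put $p=p_r$ and $P=p_1\cdots p_r$. Since $p$ is at most the $(2q)$-th prime, $p=O(q^2)$. Let $\mathbb U$ be the group of $P$-th roots of unity.

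Divide the variables into $G=\lceil n/(r\kappa)\rceil$ groups. Each group consists of $r$ blocks, and each block has at most $\kappa$ variables, possibly none. For a point $\omega=(\zeta_1,\dots,\zeta_G)\in\mathbb U^G$, put
$$y_{g,t}=\zeta_g^{P/p_t}\qquad(1\le g\le G,\ 1\le t\le r).$$
By the Chinese remainder theorem, the $y_{g,t}$ range independently over the $p_t$-th roots of unity. As $p_t\ge2^\kappa$, we can fix a surjection from these roots onto the truth assignments of block $t$ of group $g$. Then each $\omega$ encodes an assignment $x(\omega)$, and every assignment occurs.

We also combine the groups into a single number of modulus one. Put $\varepsilon=1/(4P)$ and, for $|a|=|b|=1$,
$$\tau(a,b)=b\,\frac{1+\varepsilon a}{1+\varepsilon\bar a},\qquad \Lambda(a,b,c)=c(a+\varepsilon)-ab(1+\varepsilon a).$$
Then $|\tau(a,b)|=1$, and $c=\tau(a,b)$ if and only if $\Lambda(a,b,c)=0$. Define
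$$w_1=\zeta_1,\qquad w_g=\tau(w_{g-1},\zeta_g)\quad(2\le g\le G).$$

### 3.2. The matrix variable

We treat $\zeta_1,\dots,\zeta_G,w_2,\dots,w_G$, and some further symbols introduced below, as indeterminates, which we call *letters*. The symbol $w_1$ denotes the letter $\zeta_1$, and $y_{g,t}$ denotes the monomial $\zeta_g^{P/p_t}$. Every letter has a value of modulus one at each $\omega\in\mathbb U^G$.

Let $\mathcal M$ be the set of monomials that appear in the constraints below. The matrix $Y$ has one row for the monomial $1$ and two rows for every other $\mu\in\mathcal M$. Let $\varphi(\omega)$ be the vector whose corresponding coordinates are $1$, $\operatorname{Re}\mu(\omega)$ and $\operatorname{Im}\mu(\omega)$. The lifts are the vectors $\varphi(\omega)$ for which $x(\omega)$ satisfies $\Phi$.

A matrix $Y\succeq0$ of rank $\rho$ is the Gram matrix of vectors in $\mathbb R^\rho$. Let $v(1)$ be the vector of the first row. For $\mu\ne1$, let $v(\mu)\in\mathbb C^\rho$ have the vectors of the two rows of $\mu$ as its real and imaginary parts. Extend $v$ linearly to the complex span of $\mathcal M$. Hermitian inner products among the vectors $v(f)$ and their conjugates are linear functions of $Y$.

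We impose $\|v(1)\|^2=1$ and constraints of three types.

- For a letter $z$, write $\xi_k=v(z^k)$ and $\xi_{-k}=\overline{\xi_k}$ for $0\le k\le r$. The constraint $T(z)$ is
$$\langle\xi_{k+1},\xi_{l+1}\rangle=\langle\xi_k,\xi_l\rangle\qquad(-r\le k,l<r).$$
It equates two Hermitian matrices of order $2r$, and so consists of $4r^2$ real equations.

- For finite sets $F,H$ of monomials, the constraint $S(F,H)$ is
$$\sum_{h\in H}\langle v(hf),v(hf')\rangle=|H|\,\langle v(f),v(f')\rangle\qquad(f,f'\in F).$$
It consists of $|F|^2$ real equations, however large $H$ is.

- Certain polynomials $f$ are declared to be *relations*, meaning that $v(f)=0$. All relations are enforced together by the single equation $\sum_f\|v(f)\|^2=0$.

### 3.3. The constraints

**Part I: roots of unity.** Put $Q_t=p_1\cdots p_t$ for $0\le t\le r$, with $Q_0=1$. For $2\le e\le P$, let $Q(e)$ be the largest $Q_t$ that is less than $e$. Let $E$ be the smallest set that contains all $Q_t$ and all $P/p_t$, and that contains $e-Q(e)$ whenever it contains $e\ge2$. On the way from any $e\le P$ down to $1$, each $Q_t$ is subtracted fewer than $p$ times. Hence $|E|\le(2r+1)rp$.

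For each $\zeta=\zeta_g$, impose $T(\zeta)$, the relation $\zeta^P-1$, and $S(F,H)$ with
$$F=\{1,\zeta,\dots,\zeta^r\}\cup\{\zeta^{Q_t}:0\le t<r\},\qquad H=\{\zeta^{e+k}:e\in E,\ 0\le k<r\}.$$

**Part II: links between groups.** For $2\le g\le G$, consider the three letters $w_{g-1},\zeta_g,w_g$. Let $F$ consist of their powers with exponents $0,\dots,r$. Let $H$ consist of all monomials in them of degree at most $r+1$ in each. Impose $T(w_g)$ and $S(F,H)$. Impose also the relations $h\,\Lambda(w_{g-1},\zeta_g,w_g)$ for all $h\in H$ of degree less than $r$ in each letter.

**Part III: the formula.** A *step* introduces a new letter $d$, whose values on $\mathbb U^G$ must be $\pm1$ and are given by
$$d=\alpha(y)+h\,\beta(y).\tag{1}$$
Here $y$ is one of the $y_{g,t}$, the factor $h$ is $1$ or the letter of an earlier step, and $\alpha,\beta$ are polynomials of degree less than $p$.

Write $z=w_G$. For each step, impose the relations
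$$z^k\big(d-\alpha(y)-h\beta(y)\big)\qquad(0\le k<r).\tag{2}$$
For each $g$, impose $S(F_g,H_g)$, where
$$F_g=\{1,z,\dots,z^r\}\cup\{y_{g,1},\dots,y_{g,r}\}.$$
The set $H_g$ consists of the monomials $z^ky^i$ and $z^khy^i$, with $0\le k<r$ and $0\le i<p$, for all steps whose $y$ belongs to group $g$.

We use one step for each literal of each clause. Suppose the $j$-th literal of a clause lies in the block encoded by $y$. By interpolation, there is a polynomial $\chi_j(y)$ of degree less than $p$ that equals $1$ when the literal is false and $0$ when it is true. Starting from $d_0=1$, set
$$d_j=\chi_j(y)-1+d_{j-1}\chi_j(y).$$
Thus $d_j=-1$ if one of the first $j$ literals is true, and $d_j=1$ otherwise. If $d$ is the last letter of the clause, impose the *clause relation* $1+d$.

We denote the resulting relaxation by $R_{r,q}$.

**Example 1.** Take $r=q=2$ and $\Phi=x_1\vee\bar x_2$. There is one group, the primes are $3$ and $5$, and $E=\{1,2,3,5,6,9,12,15\}$. We have $y_1=\zeta^5$ and $y_2=\zeta^3$. Declare $x_t$ to be TRUE exactly when $y_t=1$. Then
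$$\chi_1=1-\tfrac13(1+y_1+y_1^2),\qquad \chi_2=\tfrac15(1+y_2+\dots+y_2^4).$$
The steps are $d_1=2\chi_1-1$ and $d_2=\chi_2-1+d_1\chi_2$, and the clause relation is $1+d_2$.

### 3.4. Size

Suppose there are $s$ steps. Parts I, II and III use $O(Gr^4p)$, $O(Gr^3)$ and $O(Gr+sr^2p)$ monomials, respectively. Each group contributes at most $8r^2+2(2r+1)^2+(3r+1)^2$ equations, and there are two further equations. Since $G\le n$ and $2\le r\le q$,
$$N=O\big((n+s)q^6\big),\qquad M\le(25r^2+14r+3)G+2\le34r^2G.\tag{3}$$

## 4. Theoretical properties of the $R_{r,q}$ relaxation

**Lemma 1.** *For every $\omega\in\mathbb U^G$, the matrix $\varphi(\omega)\varphi(\omega)^T$ meets all the conditions of Section 3 other than the clause relations. It meets these as well if and only if $x(\omega)$ satisfies $\Phi$. Different points give different matrices.*

*Proof.* For this matrix we may take $v(f)=f(\omega)$. The constraints $T$ and $S$ hold because all letters have modulus one. The relations other than the clause relations vanish on $\mathbb U^G$, and a clause relation vanishes exactly when its clause is true. The first row of the matrix determines every $\zeta_g$. □

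From now on, $Y$ is a feasible matrix of rank $\rho\le r$. The next lemma is Carathéodory's decomposition of a Toeplitz matrix, in the form we need.

**Lemma 2.** *If $T(z)$ holds, then there are a set $A$ of at most $\rho$ numbers of modulus one, and nonzero, pairwise orthogonal vectors $u_a\in\mathbb R^\rho$ for $a\in A$, such that*
$$v(z^k)=\sum_{a\in A}a^ku_a\qquad(0\le k\le r).$$

*Proof.* By $T(z)$, all $\xi_k$ are unit vectors, and there is a linear isometry $U$ with $U\xi_k=\xi_{k+1}$ for $-r\le k<r$. The $r+1$ vectors $\xi_{-r},\dots,\xi_0$ are linearly dependent. Hence some $\xi_j$ with $-r<j\le0$ lies in the span $\mathcal K$ of its predecessors. Then $U$ restricts to a unitary operator on $\mathcal K$, all $\xi_k$ lie in $\mathcal K$, and $\xi_k=U^k\xi_0$.

Let $u_a$ be the nonzero components of $\xi_0$ in the eigenspaces of this operator, indexed by their eigenvalues. They are orthogonal, and $\xi_k=\sum_a a^ku_a$ for $|k|\le r$. The identity $\xi_{-k}=\overline{\xi_k}$ gives $\sum_a a^{-k}(u_a-\overline{u_a})=0$ for $0\le k<r$. By the Vandermonde determinant, each $u_a$ is real. □

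We call the elements of $A$ the *atoms* of $z$. Suppose that for each atom $a$ we have chosen values $\omega_a$ for the letters under consideration, with $z(\omega_a)=a$. A polynomial $f$ in the span of $\mathcal M$ is *correct* if
$$v(f)=\sum_{a\in A}f(\omega_a)u_a.$$
A monomial $h$ is *stable* if $h,hz,\dots,hz^{r-1}$ are all correct. Linear combinations of correct polynomials are correct. By Lemma 2, the monomials $1$ and $z$ are stable.

The constraint $S(F,H)$ gives $\sum_{h\in H}\|v(hf)\|^2=|H|\,\|v(f)\|^2$ for every $f$ in the span of $F$. Therefore
$$f\in\operatorname{span}F,\quad v(f)=0\quad\Longrightarrow\quad v(hf)=0\ \text{ for all }h\in H.\tag{4}$$

**Lemma 3.** *Suppose that $S(F,H)$ holds, that $1,z,\dots,z^r\in F$, and that $h,hz,\dots,hz^{r-1}\in H$. If $h$ is stable and $f\in F$ is correct, then $hf$ is stable.*

*Proof.* Let $\psi$ be a monic polynomial of degree $r$ that vanishes on $A$. Then $v(\psi(z))=0$, so (4) gives $v(hz^k\psi(z))=0$ for $0\le k<r$. These polynomials vanish at every $\omega_a$, so they are correct. Taking $k=0,\dots,r-1$ in turn, we find that $hz^r,\dots,hz^{2r-1}$ are correct.

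Choose a polynomial $\theta$ of degree less than $r$ with $\theta(a)=f(\omega_a)$ for $a\in A$. Then $v(f-\theta(z))=0$. By (4), for $0\le k<r$,
$$v(hz^kf)=v\big(hz^k\theta(z)\big)=\sum_a h(\omega_a)\,a^k f(\omega_a)\,u_a.\qquad\square$$

**Lemma 4.** *The atoms of $\zeta_g$ lie in $\mathbb U$. With respect to these atoms, every monomial used in Part I for group $g$ is correct.*

*Proof.* Apply the definitions above with $z=\zeta=\zeta_g$, which is the only letter involved. We show by induction on $e\in E$ that $\zeta^e$ is stable. This holds for $e=1$. For $e\ge2$, both $e-Q(e)$ and $Q(e)$ are smaller elements of $E$. Lemma 3 then applies with $h=\zeta^{e-Q(e)}$ and $f=\zeta^{Q(e)}$.

Thus all elements of $F$ are correct. By Lemma 3 again, so are all elements of $HF$. Finally,
$$0=v(\zeta^P-1)=\sum_a(a^P-1)u_a,$$
and the $u_a$ are linearly independent. □

Let $\mathbb D$ be the set of points of the unit circle within angle $\delta=\pi/(4P)$ of $\mathbb U$.

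**Lemma 5.** *The map $\tau$ sends $\mathbb D\times\mathbb U$ injectively into $\mathbb D$.*

*Proof.* Let $c=\tau(a,b)$. The angle between $c$ and $b$ is
$$2|\arg(1+\varepsilon a)|\le2\arcsin\varepsilon\le\pi\varepsilon=\delta.$$
Hence $c\in\mathbb D$, and $c$ determines $b$. The number $a$ is a root of the quadratic $\varepsilon bX^2+(b-c)X-\varepsilon c$, whose roots have product $-c/b$. If it had two distinct roots $a,a'\in\mathbb D$, then $-1=aa'b/c$ would lie within angle $3\delta<\pi/P$ of $\mathbb U$. This is impossible because $P$ is odd. □

**Lemma 6.** *Let $1\le g\le G$. To each atom $c$ of $w_g$ one can assign a point $\omega_c\in\mathbb U^g$ with $w_g(\omega_c)=c$, so that every monomial used in Parts I and II for groups $1,\dots,g$ is correct.*

*Proof.* For $g=1$ this is Lemma 4. Let $g\ge2$ and assume the statement for $g-1$. Let $A,B,C$ be the sets of atoms of $w_{g-1},\zeta_g,w_g$, with vectors $u'_a,u''_b,u_c$. We have $A\subseteq\mathbb D$ by induction and Lemma 5, and $B\subseteq\mathbb U$ by Lemma 4.

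Let $F,H$ be the sets of Part II. Let $\mathcal N$ be the span of the products $hf$, where $h\in H$ and $f$ is a polynomial of degree at most $r$ in one of the three letters that vanishes on the atoms of that letter. Every element of $\mathcal N$ vanishes on the grid $A\times B\times C$. By Lemma 2 and (4), it is also annihilated by $v$.

In a monomial of $HF$, at most one exponent exceeds $r+1$, and that exponent is at most $2r+1$. Divide the monomial with remainder by the polynomials $\prod_a(w_{g-1}-a)$, $\prod_b(\zeta_g-b)$ and $\prod_c(w_g-c)$, beginning with a letter of largest exponent. Each division subtracts an element of $\mathcal N$. The final remainder is the Lagrange interpolant of the monomial on the grid. Let $L_{abc}$ be the Lagrange basis polynomials of the grid, and put $u_{abc}=v(L_{abc})$. We obtain
$$v(f)=\sum_{a,b,c}f(a,b,c)\,u_{abc}\qquad(f\in\operatorname{span}HF).\tag{5}$$
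Applying (5) to Lagrange polynomials in a single letter gives
$$u'_a=\sum_{b,c}u_{abc},\qquad u''_b=\sum_{a,c}u_{abc},\qquad u_c=\sum_{a,b}u_{abc}.\tag{6}$$

The polynomial $L_{abc}\Lambda$ lies in the span of $H$ and is a linear combination of relations. So (5) gives $\Lambda(a,b,c)u_{abc}=0$. Thus $u_{abc}=0$ unless $c=\tau(a,b)$. By Lemma 5, and because $u_c\ne0$, each $c$ has exactly one pair $(a(c),b(c))$ with a nonzero vector $u_{a(c)b(c)c}$. By (6), this vector equals $u_c$.

Put $\omega_c=(\omega_{a(c)},b(c))$, so that $w_g(\omega_c)=c$. By (5), the monomials of Part II for group $g$ are correct. Moreover, (6) becomes
$$u'_a=\sum_{c:\,a(c)=a}u_c,\qquad u''_b=\sum_{c:\,b(c)=b}u_c.$$
Substitute these sums into the formulas for $v(\mu)$ given by the induction hypothesis and by Lemma 4. This shows that the remaining monomials are correct. □

Now take $z=w_G$, with the points $\omega_a\in\mathbb U^G$ of Lemma 6. These points give values to all the letters.

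**Lemma 7.** *The letter of every step is stable, and every monomial of $\mathcal M$ is correct. This holds even without the clause relations.*

*Proof.* The elements of every $F_g$ are correct by Lemma 6. Consider the steps (1) in order. The monomial $1$ is stable, and so is $h$ by induction. Repeated use of Lemma 3 shows that $y^i$ and $hy^i$ are stable for $0\le i<p$. The polynomials (2) vanish on $\mathbb U^G$ and are annihilated by $v$, so they are correct. It follows that $d$ is stable.

One more application of Lemma 3, to each $y^i$ and $hy^i$ and each $f\in F_g$, shows that all elements of $H_gF_g$ are correct. Lemma 6 covers the other monomials. □

Since the $u_a$ are real, Lemma 7 says that the Gram vector of row $j$ of $Y$ is $\sum_a\varphi_j(\omega_a)u_a$. Orthogonality then gives
$$Y=\sum_a\|u_a\|^2\,\varphi(\omega_a)\varphi(\omega_a)^T,\qquad\sum_a\|u_a\|^2=\|v(1)\|^2=1.\tag{7}$$
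Each clause relation gives $\sum_a(1+d(\omega_a))u_a=0$, and hence $d(\omega_a)=-1$ for all $a$. So every $x(\omega_a)$ satisfies $\Phi$. These assignments can be read from $Y$: the eigenvalue computation in Lemma 2 yields the $u_a$, and
$$y_{g,t}(\omega_a)=\langle v(y_{g,t}),u_a\rangle/\|u_a\|^2.$$

Together with Lemma 1 and (3), this proves the main result.

**Theorem 2.** *Let $\Phi$ be a CNF formula of length $\ell$ on $n$ variables, and let $2\le r\le q$ be integers. The relaxation $R_{r,q}$ has dimension $O(\ell q^6)$ and at most*
$$34r^2\Big\lceil\frac{n}{r\lfloor\log q\rfloor}\Big\rceil$$
*constraints, and it is $r$-exact. In particular:*

- *If $R_{r,q}$ is infeasible, then $\Phi$ is unsatisfiable.*
- *If $Y$ is feasible and $\operatorname{rank}Y\le r$, then $\Phi$ is satisfiable, and a satisfying assignment can be obtained from $Y$.*

The relaxation can be written down in time polynomial in $\ell$ and $q$, with its coefficients given as explicit expressions in rational numbers and roots of unity.

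For fixed $r$, the choice $q=r$ gives linear size. A sufficiently large constant $q$ brings the number of constraints below $\gamma n+34r^2$ for any prescribed $\gamma>0$, and the dimension remains linear. For fixed $\gamma>0$ and large $n$, the choice $q=\lceil n^{\gamma/6}\rceil$ gives rank $\lfloor\log n\rfloor$ with $O(n)$ constraints and dimension $O(\ell n^\gamma)$.

## 5. Rational relaxations and a comparison of sizes

Irrational coefficients can be avoided by giving up the factor $\log q$. For 3-SAT we can also spend at most one row on each clause, as $R_2$ does.

**Theorem 3.** *For every $r\ge2$, every CNF formula has an $r$-exact relaxation with rational coefficients, $O(r^2+nr)$ constraints and dimension $O(\ell r^6)$. For 3-SAT, the dimension can be reduced to at most $m+O(nr^6)$. Both relaxations can be constructed in time polynomial in $\ell$ and $r$.*

*Proof.* Take $q=r$ and $\kappa=1$. Declare the variable of a block to be TRUE exactly when $y_{g,t}=1$. The indicator of this event is $p_t^{-1}\sum_{i=0}^{p_t-1}y_{g,t}^i$, so all coefficients are rational. Section 4 and (3) apply for any admissible $\kappa$, and they give the first statement.

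For 3-SAT, omit the clause steps and the clause relations. Use instead $n$ steps, which introduce letters for $x_1,\dots,x_n$. This part has dimension $O(nr^6)$. From each clause of length three, choose a pair $(i,j)$ of its variables. Let $\mathcal P$ be the set of chosen pairs, and let $n_i$ be the number of pairs with first entry $i$. For each pair, add one row, with Gram vector $v_{ij}$, and give $\varphi(\omega)$ the coordinate $x_i(\omega)x_j(\omega)$ in that row. With $z=w_G$, impose
$$\sum_{(i,j)\in\mathcal P}\|v_{ij}\|^2=|\mathcal P|,\qquad \sum_{j:(i,j)\in\mathcal P}\langle v_{ij},v(x_jz^k)\rangle=n_i\langle v(x_i),v(z^k)\rangle\tag{8}$$
for $1\le i\le n$ and $0\le k<r$. These are at most $2nr+1$ real equations, and every $\varphi(\omega)\varphi(\omega)^T$ satisfies them.

The number of clauses falsified by $x(\omega)$ is a rational linear function of $\varphi(\omega)\varphi(\omega)^T$, because each cubic term in its expansion is the product of a chosen pair and a variable. As the last equation, require this function of $Y$ to vanish.

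Let $Y$ be feasible of rank at most $r$. Lemmas 2–7 apply to the original rows. Choose $\theta_i$ of degree less than $r$ with $\theta_i(a)=x_i(\omega_a)$ for all atoms $a$ of $z$. Then $v(\theta_i(z))=v(x_i)$ is a unit vector. Since $x_j$ is stable,
$$\hat v_{ij}:=v\big(x_j\theta_i(z)\big)=\sum_a x_i(\omega_a)x_j(\omega_a)u_a,$$
which is also a unit vector. Taking linear combinations in (8) gives $\sum_j\langle v_{ij},\hat v_{ij}\rangle=n_i$. Therefore
$$\sum_{(i,j)\in\mathcal P}\|v_{ij}-\hat v_{ij}\|^2=|\mathcal P|-2|\mathcal P|+|\mathcal P|=0.$$
So (7) holds for the enlarged matrix. Its weights are positive, so the last equation forces every $x(\omega_a)$ to falsify no clause. □

If $m\ge64n$, we may take $r=\lfloor(m/n)^{1/6}\rfloor$. The dimension and the number of constraints for 3-SAT are then both $O(m)$, with an absolute constant. Thus the rank attainable at linear size grows with the clause density. Table 1 compares the relaxations. Its first three rows are from [1].

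**Table 1.** SDP relaxations for 3-SAT

| Relaxation | Dimension | Linear constraints | Rank that proves satisfiability |
|---|---|---|---|
| Gap | $n+1$ | $n+m+1$ | $1$ |
| $R_2$ | $\le n+m+1$ | $\le n+5m+1$ | $\le2$ |
| $R_3$ | $\le n+4m+1$ | $\le n+26m+1$ | $\le3$ |
| Theorem 2, $q\ge r$ | $O((n+m)q^6)$ | $O(r^2+nr/\log q)$ | $\le r$ |
| Theorem 3 | $\le m+O(nr^6)$ | $O(r^2+nr)$ | $\le r$ |

The refutations given by $R_2$ and $R_3$ can be retained. Each product $x_I$ used in $R_3$ is obtained from a shorter product by one step (1) with $\alpha=0$. Add these $O(n+m)$ steps to $R_{r,q}$, and impose the $O(n+m)$ equations of $R_2$ and $R_3$ on the rows for $1$ and the real parts of the $x_I$. All lifts satisfy these equations, so the result is still $r$-exact. It has linear size for fixed $r$ and $q$, and it is infeasible whenever $R_2$ or $R_3$ is.

## 6. A lower bound on the number of constraints

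Consider any $r$-exact relaxation $\mathcal A(Y)=\eta$, $Y\succeq0$, of dimension $N$, with $M$ constraints and $K>r\ge2$ lifts. We do not assume that it can be constructed efficiently. Exactness has two immediate consequences. The feasible matrices of rank at most $r$ form a bounded set. The range of each of them is spanned by lifts, so only finitely many ranges occur.

The first lemma uses a dependence among points to build a positive semidefinite matrix of low rank. A related argument appears in [7, Section 4].

**Lemma 8.** *Any $r+1$ distinct lifts are linearly independent.*

*Proof.* Some lift $\varphi$ is nonzero. If $\eta$ were zero, all positive multiples of $\varphi\varphi^T$ would be feasible, contradicting boundedness. So $\eta\ne0$. It follows that no lift is zero and no two lifts are proportional.

Suppose $\varphi_0,\dots,\varphi_k$ is a minimal dependent set of lifts, with $2\le k\le r$. The matrix $B=(\varphi_1,\dots,\varphi_k)$ has full column rank, and $\varphi_0=B\gamma$ for a vector $\gamma$ with no zero entry. For a diagonal matrix $\Delta$ with positive diagonal entries, put
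$$t=(\gamma^T\Delta^{-1}\gamma)^{-1},\qquad Z=B(\Delta-t\gamma\gamma^T)B^T.$$
By the Cauchy–Schwarz inequality, $\Delta-t\gamma\gamma^T$ is positive semidefinite, with kernel spanned by $\Delta^{-1}\gamma$. So $Z\succeq0$ has rank $k-1\ge1$, and infinitely many ranges occur as $\Delta$ varies. Also $\mathcal A(Z)=\sigma\eta$, where $\sigma=\operatorname{tr}\Delta-t$.

If $\sigma\le0$, then $Z'=Z-\sigma\varphi_1\varphi_1^T$ is nonzero and positive semidefinite, and $\mathcal A(Z')=0$. The matrices $\varphi_1\varphi_1^T+\lambda Z'$ with $\lambda\ge0$ are then feasible and have rank at most $k$. This contradicts boundedness. Hence $\sigma>0$ for every $\Delta$. The matrices $Z/\sigma$ are therefore feasible, have rank less than $r$, and have infinitely many ranges, which is again a contradiction. □

The next lemma is a dimension count of the kind used by Barvinok [4] and Pataki [14].

**Lemma 9.** *We have $M\ge\binom r2+1\ge r^2/3$.*

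*Proof.* Let the columns of $B$ be $r$ distinct lifts. By Lemma 8, $B$ has full column rank, and no other lift lies in its range. The affine space
$$\{X\in\mathcal S^r:\mathcal A(BXB^T)=\eta\}$$
contains $I/r$. Its elements near $I/r$ are positive definite, so by exactness they are diagonal with trace one. Its dimension is therefore at most $r-1$. Hence $M\ge\binom{r+1}2-(r-1)=\binom r2+1$. □

We now count connected components, as in Ben-Or's method for algebraic lower bounds [6]. We use the following consequence of the main theorem of Basu and Kettner [5]. *There is an absolute constant $C_0$ such that, for $2\le s\le k/2$, a subset of $\mathbb R^k$ defined by $s$ inequalities $f_i\ge0$ of degree at most two has at most $(C_0k/s)^s$ connected components.*

**Lemma 10.** *We have $\binom Kr\le\big(C_0(2+Nr/M)\big)^{8M}$.*

*Proof.* Consider the set
$$\mathcal Z=\{(V,W)\in\mathbb R^{N\times r}\times\mathbb R^{N\times r}:\ \mathcal A(VV^T)=\eta,\ \ W^TV=I_r\}.$$
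On $\mathcal Z$ the matrix $V$ has rank $r$, so the orthogonal projector $V(V^TV)^{-1}V^T$ onto its range is continuous. This range is that of the feasible matrix $VV^T$. Hence the projector takes finitely many values and is constant on each component.

The span of any $r$ lifts occurs as such a range: take these lifts, divided by $\sqrt r$, as the columns of $V$, and put $W=V(V^TV)^{-1}$. By Lemma 8, different sets of $r$ lifts have different spans. So $\mathcal Z$ has at least $\binom Kr$ components.

By Lemma 9, $\mathcal Z$ is defined by $M+r^2\le4M$ equations of degree at most two. Repeating inequalities if necessary, we can define $\mathcal Z\times\mathbb R^{16M}$ by $s=8M$ inequalities in $k=2Nr+16M$ variables. The bound of Basu and Kettner applies, and $k/s\le2+Nr/M$. □

**Theorem 4.** *There is an absolute constant $c>0$ with the following property. Let $\Phi$ have $n$ variables and at least $2^{n/2}$ satisfying assignments, and let $2\le r\le2^{n/4}$. Then every $r$-exact relaxation of $\Phi$ of dimension $N$ has at least*
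$$c\,\Big(r^2+\frac{nr}{\log(2+N/n)}\Big)$$
*constraints.*

*Proof.* We have $K\ge2^{n/2}>r$ and $\binom Kr\ge(K/r)^r\ge2^{nr/4}$. Put $t=nr/M$. Taking logarithms in Lemma 10 gives
$$t\le32\log\big(C_0(2+tN/n)\big)\le32\log\big(C_0(2+t)\big)+32\log(2+N/n).$$
The first term on the right is at most $t/2$ plus an absolute constant. Hence $t=O(\log(2+N/n))$. Combining this with Lemma 9 proves the theorem. □

**Corollary 1.** *For every $\lambda$ there is a constant $C$ with the following property. Let $\Phi$ have length at most $\lambda n$ and at least $2^{n/2}$ satisfying assignments. Let $2\le r\le2^{n/4}$ and $N\ge Cnr^6$. Then the least number of constraints in an $r$-exact relaxation of $\Phi$ of dimension at most $N$ is*
$$\Theta\Big(r^2+\frac{nr}{\log(N/n)}\Big),$$
*where the implied constants depend only on $\lambda$.*

*Proof.* Choose $C\ge1$ so that the dimension in Theorem 2 is at most $Cnq^6$. Take $q=\lfloor(N/(Cn))^{1/6}\rfloor$. Then $q\ge r\ge2$ and $\lfloor\log q\rfloor=\Theta(\log(N/n))$, so Theorem 2 gives the upper bound. Theorem 4 gives the lower bound. □

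The conjunction of $n/3$ clauses on disjoint triples of variables meets these hypotheses, since it has $7^{n/3}$ satisfying assignments. For this formula, Theorem 4 shows that $N=O(n)$ and $M=O(n)$ force $r=O(1)$. Thus linear size permits $r$-exactness for every constant $r$, but over all instances of 3-SAT it does not permit any $r$ that tends to infinity with $n$.

## 7. Directions for further research

Theorem 4 does not cover relaxations in which low rank implies satisfiability without yielding a decomposition of the matrix. The proof for $R_2$ in [1] uses only this weaker property, through a reduction to 2-SAT. We do not know whether an efficiently constructible relaxation of linear size can have the weaker guarantee for unbounded $r$ on all instances.

The construction raises further questions. The factor $\log q$ in Theorem 2 is obtained only with irrational coefficients. Our rows are not all products of the Boolean variables, and we do not know whether such products alone can give every fixed rank at linear size. Finally, the results concern exact rank and exact feasibility. The atoms of $w_G$ can be exponentially close together and the constants are large, so practical use would require a numerically stable version.
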